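# Robust Sure Independence Screening with Independent Covariates: A Characterization of the Logistic and the Normal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DPD-SIS, which screens the covariates of a generalized linear model (GLM) by their marginal minimum density power divergence slopes. When the covariates are independent, the marginal likelihood slope of an important covariate is never zero. We ask for which GLMs the robust slope shares this property. Among all regular canonical GLMs with a count response or a log-concave response density, only the logistic and the normal models have it for every tuning parameter α > 0. In every other such model, for all sufficiently small α > 0, two independent bounded covariates suffice to make the robust slope of an important covariate exactly zero, or of the wrong sign, without any contamination. For count responses this happens at every α in (0, 1). In Poisson regression, the lost covariate can have correlation with the response arbitrarily close to $(1+\alpha)^{-1/2}$. The DPD-SIS then discards it with probability tending to one, while the usual SIS retains it. Finally, we give a bounded loss that preserves signs in all these models.

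## 1 Introduction

Generalized linear models (GLMs) treat binary, count and continuous responses in one framework, and screening methods are usually formulated for the whole class at once. In the canonical GLM, the response $Y$ given the covariates $X_1,\dots,X_p$ has density

$$
f(y;\theta)=\exp\{y\theta-b(\theta)+c(y)\},\qquad \theta=\beta_{00}+\sum_{j=1}^p\beta_{0j}X_j. \tag{1}
$$

For $p$ much larger than the sample size $n$, the sure independence screening (SIS) of Fan and Lv (2008) and Fan and Song (2010) fits one covariate at a time and keeps the largest absolute slopes. It rests on Theorem 2 of Fan and Song (2010): the population marginal likelihood slope vanishes exactly when $\operatorname{Cov}(Y,X_j)=0$. For independent covariates this covariance has the sign of $\beta_{0j}$, so no important covariate is lost at the population level.

To protect SIS against outliers, Ghosh and Thoresen (2021) and Ghosh et al. (2023) replaced the marginal maximum likelihood estimator by the minimum density power divergence estimator (MDPDE) of Basu et al. (1998). The resulting DPD-SIS has since been extended to mixed models (Ghosh and Thoresen, 2026). Write $\beta_j^{M\alpha}$ for the population marginal MDPDE slope with tuning parameter $\alpha$. Theorem 3.1 of Ghosh et al. (2023) states, for every GLM and every $\alpha\ge0$, that

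$$
\beta_j^{M\alpha}=0\quad\Longleftrightarrow\quad \operatorname{Cov}(Y,X_j)=0. \tag{2}
$$

The argument given there appeals to Fisher consistency. However, given $X_j$ alone, the response is a mixture over the omitted covariates, and Fisher consistency does not apply to it.

We ask for which GLMs (2) is true in the most favourable situation, namely independent covariates and uncontaminated data. Within all regular count families and all log-concave families, we prove that it holds for every $\alpha$ only in the logistic and the normal models. These are precisely the two models for which Ghosh et al. (2023) report numerical results. It fails in the Poisson, negative binomial and exponential models, and already for a binomial response with two trials.

The closest earlier results concern likelihood and moment estimators. Gail et al. (1984) showed that omitting an independent covariate leaves a treatment effect unbiased essentially only under the identity and log links. Neuhaus and Jewell (1993) studied the direction of the bias under other links. Li and Duan (1989) obtained proportionality of misspecified slopes for convex losses, which the DPD loss is not.

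Preservation of stochastic order by location functionals goes back to Bickel and Lehmann (1975), and redescending estimators need not have it. This does not settle our question, since the MDPDE also redescends in the normal model. The normal family has been characterized among exponential families through location equivariance (Ferguson, 1962) and through quantiles (Piccioni et al., 2018). Our characterization assumes only that a slope never vanishes. Breakdown results for the MDPDE in regression (Jana et al., 2025) concern contaminated data. To our knowledge, the models satisfying (2) have not been determined before.

All proofs are in the Appendices.

## 2 The DPD-SIS under Independent Designs

Let $\Theta$ be the natural parameter space of (1), assumed open and non-empty. We consider two classes of families.

* **(F1) Count families.** The density is taken with respect to counting measure on a set $\{y_0<y_1<\cdots\}$ of at least two non-negative integers.
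* **(F2) Log-concave families.** The density is taken with respect to Lebesgue measure and is log-concave in $y$.

Class (F2) includes the normal, truncated normal and hyperbolic secant families, and the gamma families with shape at least one. A two-point family in (F1) is the logistic model up to a recoding of $Y$.

Fix $\alpha>0$ and put $q=1+1/\alpha$. The DPD loss is

$$
l_\alpha(y,\theta)=A(\theta)-qf(y;\theta)^\alpha+\frac1\alpha,\qquad A(\theta)=\int f(y;\theta)^{1+\alpha}dy,
$$

where integrals over $y$ are sums under (F1). The marginal functional $(\beta_{j0}^{M\alpha},\beta_j^{M\alpha})$ minimizes

$$
H_j(a_0,a_1)=E\,l_\alpha(Y,a_0+a_1X_j)
$$

over all pairs with $a_0+a_1X_j\in\Theta$ almost surely. We call it *well defined* if the global minimizer exists and is unique. The DPD-SIS ranks the covariates by $|\widehat\beta_j^{M\alpha}|$, obtained from the empirical version of $H_j$.

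An *independent design* is a model (1) with $EY^2<\infty$ and mutually independent covariates of finite positive variance. Suppose that $\beta_{0j}\ne0$ and that the marginal functional is well defined. We call $X_j$ *masked* if $\beta_j^{M\alpha}=0$, and *reversed* if $\beta_j^{M\alpha}\beta_{0j}<0$. Standardizing the covariates affects neither property. A family is *faithful at* $\alpha$ if no independent design has a masked covariate.

Our examples share a common form. For a measure $G$ on $\Theta$ of total mass $|G|\le1$, define

$$
k(\eta,\theta)=\int f(y;\eta)f(y;\theta)^\alpha dy,\qquad h_G(\theta)=A(\theta)-q\int k(\eta,\theta)\,G(d\eta).
$$

Let $T(G)$ be the unique global minimizer of $h_G$, when there is one, and let $G^t$ be the translate of $G$ by $t$. Take $X_1\sim\text{Bernoulli}(\pi)$ and $X_2\sim G$ independent, with $|G|=1$ and linear predictor $tX_1+X_2$. Then

$$
H_1(a_0,a_1)=(1-\pi)h_G(a_0)+\pi h_{G^t}(a_0+a_1)+1/\alpha,
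$$

and hence

$$
\beta_{01}=t,\qquad \beta_1^{M\alpha}=T(G^t)-T(G). \tag{3}
$$

## 3 Faithfulness of the DPD-SIS

### 3.1 Population level results

**Theorem 3.1.** *Consider a family in (F1) or (F2).*

*(a) Suppose that it is a two-point or a normal family. For every $\alpha>0$ and every independent design, each well-defined marginal functional satisfies $\operatorname{sign}\beta_j^{M\alpha}=\operatorname{sign}\beta_{0j}$.*

*(b) Suppose that it is a count family with at least three support points. For every $0<\alpha<1$, there is an independent design with two binary covariates in which $X_1$ is masked, and another in which it is reversed. If $\Theta=\mathbb R$, then $\beta_{01}$ may be any prescribed non-zero number.*

*(c) Suppose that it is a log-concave family other than the normal. There is $\alpha_0>0$, depending on the family, such that masking and reversal both occur for every $0<\alpha<\alpha_0$. In these designs $p=2$, $X_1$ is binary and $X_2$ takes at most four values.*

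*Consequently, the family is faithful at every $\alpha>0$ if and only if it is faithful at arbitrarily small $\alpha>0$, if and only if it is two-point or normal.*

In (b) and (c) the minimizer is global and unique, so the failure is not caused by a poor choice of root. The examples contradict (2). They also contradict the lower bound on $|\beta_j^{M\alpha}|$ in Theorem 3.2 of Ghosh et al. (2023), whose condition (B1) holds for binomial responses.

The mechanism in (b) is easy to describe for the Poisson family. Let the omitted covariate make the mean nearly zero for a fraction $1-\epsilon$ of the population, and equal to $\lambda$ for the rest. The likelihood fits the mean $\epsilon\lambda$. The proof shows that, as $\epsilon\to0$, the MDPDE fits $\epsilon\lambda e^{-\lambda}\{1+o(1)\}$, because it treats the counts above one as outliers. Doubling $\lambda$ from $\log2$ to $2\log2$ leaves this leading term unchanged.

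The restriction on $\alpha$ cannot be dropped from either (b) or (c).

**Proposition 3.2.** *At $\alpha=1$, no independent design for the geometric or the exponential family has a masked or reversed covariate.*

The next theorem shows that a masked covariate can explain most of the variance of the response.

**Theorem 3.3.** *In Poisson regression, for every $\alpha>0$ and every $\rho<(1+\alpha)^{-1/2}$, there is an independent design with two binary covariates in which $X_1$ is masked and $\operatorname{Corr}(Y,X_1)>\rho$. If $P(X_1=1)=1/2$ is required, the same holds for every $\rho<(1+2\alpha)^{-1/2}$.*

At $\alpha=0.1$, these bounds exceed $0.95$ and $0.91$. The construction uses large counts, and we do not claim that the bounds are optimal.

### 3.2 Sample level results

**Theorem 3.4.** *Take a masking design constructed for Theorem 3.1(b) or Theorem 3.3. Add $p-2$ independent copies of $X_1$ with zero coefficients, and observe $n$ IID data points, where $p=p_n\to\infty$.*

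*(a) If the DPD-SIS retains the top $d_n=o(p)$ covariates, the probability that it retains $X_1$ tends to zero.*

*(b) If $\log p=o(n)$, the usual SIS ranks $X_1$ among its top two covariates with probability tending to one.*

If an empirical minimizer fails to exist or to be unique, any measurable convention applied equally to all covariates may be used.

## 4 A Sign-Preserving Robust Loss

The good behaviour of the binary DPD loss can be transferred to other families by summing over thresholds. This is the device behind the ranked probability score (Epstein, 1969; Matheson and Winkler, 1976). Fix $r_1,\dots,r_M$ such that $S_m(\theta)=P_\theta(Y>r_m)$ lies in $(0,1)$, and define

$$
\widetilde l_\alpha(y,\theta)=\sum_{m=1}^M\Big[S_m^{1+\alpha}+(1-S_m)^{1+\alpha}-q\big\{S_m^\alpha I(y>r_m)+(1-S_m)^\alpha I(y\le r_m)\big\}\Big],
$$

where $S_m=S_m(\theta)$. For a two-point family and $M=1$, this is the DPD loss up to a constant.

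**Theorem 4.1.** *For every family in (F1) or (F2) and every $\alpha>0$, the loss $\widetilde l_\alpha$ is bounded and Fisher consistent. In every independent design, each well-defined marginal functional based on $\widetilde l_\alpha$ has a slope with the same sign as $\beta_{0j}$.*

## 5 Discussion

A marginal fit cannot distinguish outliers from the variation caused by the other important covariates. Under independence, this is harmless in the normal model because of translation equivariance, and in the logistic model because the score is monotone in the response. Theorem 3.1 shows that no other family in our two classes is protected at small $\alpha$. Elsewhere, a sure screening theorem for the DPD-SIS needs an assumption on the robust slopes themselves, or a further restriction on the design.

The exact zeros in our examples come from tuning one parameter, whereas the reversals persist under small changes of the atoms and weights. The constant $\alpha_0$ is not explicit. We have not treated non-canonical links, estimated dispersion parameters, or continuous families that are not log-concave, such as the inverse Gaussian.

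## Appendix A. Proofs of the Positive Results

Subscripts on $k$ and $L$ denote partial derivatives. The following lemma is the standard exchange argument of monotone comparative statics (Topkis, 1978).

**Lemma A.1.** *Let $L(\eta,\theta)=E_\eta l(Y,\theta)$ be continuously differentiable in $\theta$, with $L_\theta$ strictly decreasing in $\eta$. Suppose that for each $a\in\Theta$ there is $C_a$ such that $|L(\eta,a)|\le C_a$ and $|L(\eta,\theta)-L(\eta,a)|\le C_a|\theta-a|$ for all $\eta,\theta$. Then no independent design has a masked or reversed covariate for the loss $l$.*

*Proof.* Write the true predictor as $\eta=\beta X+W$, with $X=X_j$ independent of $W$ and, without loss of generality, $\beta>0$. Let $X'$ be an independent copy of $X$. Put $\eta'=\beta X'+W$, $\theta=a_0+a_1X$ and $\theta'=a_0+a_1X'$. If $a_1<0$, then on $\{X\ne X'\}$,

$$
L(\eta,\theta)+L(\eta',\theta')>L(\eta,\theta')+L(\eta',\theta).
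$$

Taking expectations gives $H_j(a_0,a_1)>E H_j(\theta',0)\ge\inf H_j$.

Next suppose that $(a_0,0)$ is a minimizer, so that $EL_\theta(\eta,a_0)=0$. By independence, there is $w$ with $w+\beta X\in\Theta$ almost surely. The segment from $(a_0,0)$ to $(w,\beta)$ is admissible. The initial derivative of $H_j$ along it is $\beta\operatorname{Cov}\{L_\theta(\eta,a_0),X\}<0$, a contradiction. ∎

### A.1 Proofs of Theorems 4.1 and 3.1(a)

First let $\beta_{0j}=0$, let $l$ be a bounded loss, and put $h(\theta)=El(Y,\theta)$. Then $H_j(a_0,a_1)=Eh(a_0+a_1X_j)$ and $\inf H_j=\inf h$. If $H_j$ attains this infimum, so does $h$, and there is a minimizer with zero slope. Uniqueness therefore forces the slope to be zero.

The loss $\widetilde l_\alpha$ is bounded, and its risk satisfies

$$
L_\theta(\eta,\theta)=(1+\alpha)\sum_m\big\{S_m(\theta)^{\alpha-1}+(1-S_m(\theta))^{\alpha-1}\big\}S_m'(\theta)\{S_m(\theta)-S_m(\eta)\}.
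$$

Here $S_m'(\theta)=\operatorname{Cov}_\theta\{Y,I(Y>r_m)\}>0$. Thus $L_\theta$ has the sign of $\theta-\eta$, which gives Fisher consistency. It is also strictly decreasing in $\eta$, and locally bounded in $\theta$ uniformly in $\eta$. Lemma A.1 now proves Theorem 4.1, which contains the two-point case of Theorem 3.1(a).

For a normal family with variance $\sigma^2$, the loss is a bounded function of $y-\sigma^2\theta$. The variable $Y^*=Y-\sigma^2\beta_{0j}X_j$ is independent of $X_j$, and

$$
H_j(a_0,a_1)=E\,l_\alpha\{Y^*,a_0+(a_1-\beta_{0j})X_j\}.
$$

The first paragraph gives $\beta_j^{M\alpha}=\beta_{0j}$. ∎

### A.2 Proof of Proposition 3.2

At $\alpha=1$, direct calculation gives $k(\eta,\theta)=\{\kappa+b'(\eta)+b'(\theta)\}^{-1}$, where $\kappa=1$ for the geometric family and $\kappa=0$ for the exponential family. In both cases $b''=b'(\kappa+b')$. Hence

$$
k_\theta=-\frac{b''(\theta)}{\{\kappa+b'(\eta)+b'(\theta)\}^2}
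$$

lies in $[-1,0]$ and is strictly increasing in $\eta$. Since $A(\theta)=k(\theta,\theta)$, we also have $|A'|\le2$. Lemma A.1 applies to $L=A-2k+1$. ∎

## Appendix B. Proofs for Count Families

For a sequence $P\in\ell_{1+\alpha}$ indexed by the support, put $h_P(\theta)=A(\theta)-q\sum_yP(y)f(y;\theta)^\alpha$. This equals $h_G$ when $P=\int f(\cdot;\eta)G(d\eta)$. Call $P$ *regular* if $h_P$ has a minimizer $T(P)$ with $h_P''(T(P))>0$, and its infimum outside every neighbourhood of $T(P)$ exceeds its minimum.

**Lemma B.1.** *The regular sequences form an open subset of $\ell_{1+\alpha}$. On this set $T$ is continuously differentiable, with derivative*

$$
\Delta\mapsto\frac{1+\alpha}{h_P''(\theta)}\sum_y\Delta(y)\{y-b'(\theta)\}f(y;\theta)^\alpha,\qquad\theta=T(P). \tag{4}
$$

*Proof.* Since $A\le1$, Hölder's inequality gives $\sup_\theta|h_P-h_Q|\le q\|P-Q\|_{1+\alpha}$. Since $\Theta$ is open, $f^\alpha$ and its $\theta$-derivatives decay geometrically in $y$, locally uniformly in $\theta$. Hence $Q\to P$ also implies $h_Q\to h_P$ in $C^2$ on compact sets. These two facts give openness, and the implicit function theorem gives (4). ∎

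### B.1 Proof of Theorem 3.1(b)

Let $P_{\epsilon,\eta}=(1-\epsilon)\delta_{y_0}+\epsilon f(\cdot;\eta)$. Put $z(\theta)=f(y_1;\theta)/f(y_0;\theta)$, a positive multiple of $e^{(y_1-y_0)\theta}$.

**Claim.** *For compact $K\subset\Theta$ and small $\epsilon$, every $P_{\epsilon,\eta}$ with $\eta\in K$ is regular. Moreover, uniformly on $K$,*

$$
z\{T(P_{\epsilon,\eta})\}/\epsilon\to f(y_1;\eta)\qquad(\epsilon\to0). \tag{5}
$$

Up to an additive constant, the objective is $U-q\epsilon W_\eta$, where

$$
U(\theta)=\phi\{f(y_0;\theta)\}+\sum_{y>y_0}f(y;\theta)^{1+\alpha},\qquad \phi(x)=x^{1+\alpha}-qx^\alpha+\frac1\alpha,
$$

$$
W_\eta(\theta)=\sum_{y>y_0}f(y;\eta)\{f(y;\theta)^\alpha+1-f(y_0;\theta)^\alpha\}\in[0,2].
$$

The function $\phi$ is strictly decreasing on $[0,1]$, with $\phi(1)=\phi'(1)=0$. Also, $f(y;\theta)=c_ye^{(y-y_0)\theta}f(y_0;\theta)$, where $c_y$ grows at most geometrically. Near $\theta=-\infty$, the functions $\phi\{f(y_0;\theta)\}$ and $1-f(y_0;\theta)^\alpha$ are therefore power series in $e^\theta$, of orders $z^2$ and $z$. Because $\alpha<1$, we obtain

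$$
U=z^{1+\alpha}\{1+o(1)\},\qquad W_\eta=z^\alpha\{f(y_1;\eta)+o(1)\}\qquad(\theta\to-\infty).
$$

Termwise differentiation shows that the remainders and their first two $\theta$-derivatives tend to zero, uniformly in $\eta$.

Set $z=\epsilon x$. Then

$$
\epsilon^{-1-\alpha}(U-q\epsilon W_\eta)\to x^{1+\alpha}-qf(y_1;\eta)x^\alpha
$$

in $C^2$ on compact subsets of $(0,\infty)$, uniformly on $K$. The limit has a unique non-degenerate minimizer $x=f(y_1;\eta)$, and its minimum is negative and bounded away from zero on $K$.

It remains to exclude distant minimizers. Choose $\theta_1$ such that $U\ge z^{1+\alpha}/2$ and $W_\eta\le2z^\alpha$ for $\theta\le\theta_1$. There the rescaled objective is at least $x^{1+\alpha}/2-2qx^\alpha$, which excludes very small and very large $x$. For $\theta\ge\theta_1$, we have $U\ge\phi\{f(y_0;\theta_1)\}>0$, so the objective is positive for small $\epsilon$. This proves the Claim.

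Since $\Theta$ is open, $b'$ maps it onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, Chapter 9). There is a third support point, so $b'(\eta^*)=y_1$ for some $\eta^*\in\Theta$. Thus $f(y_1;\eta)$ increases strictly up to $\eta^*$ and decreases strictly afterwards.

Fix any $t>0$ with $\eta^*+t\in\Theta$, and take $K=[\eta^*-t,\eta^*+t]$. By (5), for small $\epsilon$ the difference $T(P_{\epsilon,\eta+t})-T(P_{\epsilon,\eta})$ is positive at $\eta=\eta^*-t$ and negative at $\eta=\eta^*$. Fix such an $\epsilon$ and put

$$
G=(1-\epsilon)\delta_v+\epsilon\delta_\eta,\qquad \eta^*-t\le\eta\le\eta^*.
$$

As $v\to-\infty$, both $f(\cdot;v)$ and $f(\cdot;v+t)$ tend to $\delta_{y_0}$ in $\ell_1$. By Lemma B.1 and compactness, for sufficiently negative $v$ the slope (3) is well defined, is continuous in $\eta$, and has the same two endpoint signs. Hence $X_1$ is reversed at $\eta=\eta^*$ and masked at some intermediate $\eta$. Negative coefficients are obtained by replacing $X_1$ with $1-X_1$. ∎

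### B.2 Proof of Theorem 3.3

Write $\mu=e^\theta$. For $1/q<w<1$, the sequence $w\delta_0$ has objective

$$
h(\theta)=A(\theta)-qwe^{-\alpha\mu}.
$$

This tends to zero as $\mu\to\infty$, and equals $1-qw-(1+\alpha)(1-w)\mu+o(\mu)$ as $\mu\to0$. Its minimum is therefore attained, is negative, and lies below both limits.

The sequence $w\delta_0$ is regular for almost every such $w$. Indeed, the minimum is concave in $w$, and each minimizer supplies the supergradient $-qe^{-\alpha\mu}$. This gives uniqueness at every point of differentiability. Further,

$$
h'=(1+\alpha)\mu e^{-\alpha\mu}\{w-V(\theta)\}
$$

for a smooth function $V$ not depending on $w$. Sard's theorem gives non-degeneracy for almost every $w$. Fix a $w$ with both properties.

The minimizer satisfies $\mu<1$. To see this, abbreviate $f_y=f(y;\theta)$ and apply Young's inequality:

$$
(1+\alpha)\mu f_y^{1+\alpha}=(1+\alpha)(y+1)f_{y+1}f_y^\alpha\le(y+1)\big(f_{y+1}^{1+\alpha}+\alpha f_y^{1+\alpha}\big).
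$$

Summing over $y$ yields $-A'=(1+\alpha)\sum_y(\mu-y)f_y^{1+\alpha}\le\alpha A$. At the minimizer, $h'=0$ and $h<0$ give $-A'=\alpha\mu qwe^{-\alpha\mu}>\alpha\mu A$. Hence $\mu<1$.

Now fix $t>0$ and take $G=w\delta_v+(1-w)\delta_u$, with $v\le-M$ and $u\ge M$. As $M\to\infty$, the response laws under $G$ and $G^t$ tend to $w\delta_0$ in $\ell_{1+\alpha}$, because $\|f(\cdot;u)\|_{1+\alpha}^{1+\alpha}=A(u)\to0$. For large $M$, both laws are regular, and their minimizers lie in a fixed compact interval $N\subset(-\infty,0)$ on which $h_{G^t}''>0$. The slope (3) then has the sign of $-h_{G^t}'(T(G))$, that is, of

$$
w\{k_\theta(v+t,\theta)-k_\theta(v,\theta)\}+(1-w)\{k_\theta(u+t,\theta)-k_\theta(u,\theta)\},\qquad\theta=T(G). \tag{6}
$$

With $\lambda=e^\eta$, we have

$$
k_\theta(\eta,\theta)=\alpha e^{-\alpha\mu-\lambda}\sum_{y\ge0}\frac{(y-\mu)(\lambda\mu^\alpha)^y}{(y!)^{1+\alpha}}.
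$$

Its $\lambda$-derivative at zero is $\alpha e^{-\alpha\mu}\{\mu+(1-\mu)\mu^\alpha\}>0$. For large $\lambda$, the series lies between $1$ and $\exp\{(1+\alpha)(2\lambda)^{1/(1+\alpha)}\}$, so $k_\theta=\exp\{-\lambda(1+o(1))\}$. Both statements hold uniformly on $N$.

For large $M$, the first difference in (6) is thus positive and the second is negative. They tend to zero as $v\to-\infty$ and $u\to\infty$, respectively. Hence (6) takes both signs on the connected region $\{v\le-M,\ u\ge M\}$, and the slope vanishes somewhere in it.

Finally, as $M\to\infty$, we have $e^{-u}Y-e^{tX_1}B\to0$ in $L^2$, where $B=I(X_2=u)$. Letting next $t\to\infty$, the correlation tends to

$$
\operatorname{Corr}(X_1B,X_1)=\left\{\frac{(1-w)(1-\pi)}{1-\pi(1-w)}\right\}^{1/2}.
$$

Let $w\downarrow\alpha/(1+\alpha)$ through admissible values. Taking $\pi\downarrow0$, or $\pi=1/2$, gives the two bounds. ∎

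### B.3 Proof of Theorem 3.4

The laws $P_0,P_1$ of $Y$ given $X_1=0,1$ are regular and have the same minimizer. Hence their mixture $P$, the law of $Y$, is regular too. All three have geometric tails, so their empirical mass functions converge in $\ell_1$ at rate $n^{-1/2}$.

By Lemma B.1, $\sqrt n\,\widehat\beta_1^{M\alpha}=O_P(1)$. For $j\ge3$, formula (4) expresses $\widehat\beta_j^{M\alpha}$, up to $o_P(n^{-1/2})$, as the difference between the two group means of a bounded non-constant function of $Y$. Therefore $\sqrt n(\widehat\beta_3^{M\alpha},\widehat\beta_4^{M\alpha})$ converges to a pair of independent non-degenerate normal variables.

Fix $M>0$. By exchangeability and Chebyshev's inequality, the fraction of indices $j\ge3$ with $\sqrt n|\widehat\beta_j^{M\alpha}|>M$ converges in probability to a positive constant. Since $d_n=o(p)$,

$$
P(X_1\text{ is retained})\le P(\sqrt n|\widehat\beta_1^{M\alpha}|>M)+o(1).
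$$

Letting $M\to\infty$ proves (a).

The likelihood slope of a zero-one covariate is $(b')^{-1}(\bar y_{j1})-(b')^{-1}(\bar y_{j0})$, where $\bar y_{j0},\bar y_{j1}$ are the group means. For $j=1$ it has a non-zero limit. Since $Y$ has a finite exponential moment, Chernoff's bound and a union bound show that it tends to zero uniformly over $j\ge3$ when $\log p=o(n)$. This proves (b). ∎

## Appendix C. Proof of Theorem 3.1(c)

Throughout, $\alpha<1$ is below a sufficiently small absolute constant, and $s(\theta)=b''(\theta)^{-1/2}$.

### C.1 Uniform bounds

We use two published facts about a log-concave density $g$ with mean zero and variance one:

* $g(y)\le\min(1,Ce^{-|y|/C})$ for an absolute constant $C$ (Lovász and Vempala, 2007, Section 5);
* $|\int y^3g(y)dy|\le2$ (Bubeck and Eldan, 2019).

The second gives $|b'''|\le2(b'')^{3/2}$, that is, $|s'|\le1$. At a finite endpoint of $\Theta$, the function $b$ diverges, so $b''$ is unbounded and $s\to0$. Extended by zero outside $\Theta$, the function $s$ is 1-Lipschitz on $\mathbb R$.

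To *standardize at* $u$ means to replace $y$ by $\pm s(u)\{y-b'(u)\}$ and $\theta$ by $\pm(\theta-u)/s(u)$, with a common sign. The new family is log-concave, with $b'(0)=0$ and $s(0)=1$. Every $h_G$ is multiplied by $s(u)^{-\alpha}$, so masking and reversal are unaffected.

The first fact gives $A\le s^\alpha$. It also gives

$$
\int(1+y^2)g(1-g^\alpha)\le\alpha\int(1+y^2)g\log(1/g)\le C\alpha.
$$

If $\widetilde\mu$ and $\widetilde V$ are the mean and variance of the density $f^{1+\alpha}/A$, then $(\log A)'=(1+\alpha)(\widetilde\mu-b')$ and $(\log A)''=(1+\alpha)^2\widetilde V-(1+\alpha)b''$. Consequently,

$$
|A/s^\alpha-1|+s|(\log A)'|+s^2|(\log A)''|\le C\alpha. \tag{7}
$$

With $\tau=\eta+(\theta-\eta)/q$, the exponential form of $f$ gives

$$
k(\eta,\theta)=A(\tau)e^{-J(\eta,\theta)},\qquad J(\eta,\theta)=b(\eta)+\alpha b(\theta)-(1+\alpha)b(\tau), \tag{8}
$$

$$
q\,\partial_\theta\log k=(\log A)'(\tau)-(1+\alpha)\{b'(\theta)-b'(\tau)\}. \tag{9}
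$$

**Lemma C.1.** *Put $z=|\theta-\eta|/s(\eta)$. Then*

$$
k(\eta,\theta)\le s(\eta)^\alpha\frac{(1+z)^\alpha}{1+z/q}. \tag{10}
$$

*On each side of $\eta$, the function $k(\eta,\cdot)$ decreases with $z$ for $z\ge1/2$.*

*Proof.* Assume $\theta>\eta$. Between these points, $b''(x)\ge\{s(\eta)+x-\eta\}^{-2}$. The Jensen gap $J$ is therefore at least that of the function $-\log\{s(\eta)+x-\eta\}$:

$$
J\ge(1+\alpha)\log(1+z/q)-\alpha\log(1+z).
$$

Together with $A(\tau)\le s(\eta)^\alpha(1+z/q)^\alpha$, this proves (10). Similarly,

$$
(1+\alpha)\{b'(\theta)-b'(\tau)\}\ge\frac{\theta-\eta}{s(\tau)\{s(\tau)+\theta-\tau\}}\ge\frac{z}{s(\tau)(1+z)}.
$$

By (7), the right side of (9) is at most $\{C\alpha-z/(1+z)\}/s(\tau)$, which is negative for $z\ge1/2$. ∎

### C.2 Clusters

Define the *depth* of $G$ by $d(G)=-\inf h_G$. Non-negativity of the density power divergence gives $h_{\delta_\eta}\ge-A(\eta)/\alpha$. Since $h_G\ge\int h_{\delta_\eta}G(d\eta)$,

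$$
\alpha\,d(G)\le\int s^\alpha dG. \tag{11}
$$

In a standardized family, let $I_R=\{\theta:|\int_0^\theta dx/s(x)|\le R\}$. In the coordinate $r=\int_0^\theta dx/s(x)$, the function $\log s$ is 1-Lipschitz. Hence $I_R$ is a compact subinterval of $\Theta\cap[-e^R,e^R]$, on which $e^{-R}\le s\le e^R$. Also $[-1/2,1/2]\subset I_{\log2}$.

For $R\ge1$, an *$R$-cluster* is a measure supported on $I_R$ with mass in $[1/R,1]$. Write $I=I_{4R+1}$.

**Lemma C.2.** *There is $\alpha(R)>0$ such that, for $\alpha\le\alpha(R)$, every $R$-cluster $G$ has the following properties. All constants depend only on $R$.*

*(i) We have $h_G''\ge c>0$ on $I$, and $h_G\ge\min h_G+1$ outside the interior of $I$. In particular, $T(G)$ exists.*

*(ii) We have $b'(T(G))=|G|^{-1}\int b'\,dG+O(\alpha)$ and $\alpha\,d(G)=|G|+O(\alpha)$.*

*(iii) As long as the measures remain $R$-clusters,*

$$
\partial_zT(G^z)\ge c,\qquad d(G^z)-d(G)=O(|z|),\qquad T((1+\epsilon)G)-T(G)=O(|\epsilon|).
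$$

*Proof.* On $I\times I$, the derivatives $b',b'',b'''$ are bounded and $\tau-\eta=O(\alpha)$. From (7)–(9), we get $A=1+O(\alpha)$, $k=1+O(\alpha)$, and $A',A'',k_\eta=O(\alpha)$. Differentiating (9) further gives

$$
qk_\theta=b'(\eta)-b'(\theta)+O(\alpha),\quad qk_{\theta\theta}=-b''(\theta)+O(\alpha),\quad qk_{\eta\theta}=b''(\eta)+O(\alpha).
$$

Therefore, on $I$,

$$
h_G'(\theta)=\int\{b'(\theta)-b'(\eta)\}G(d\eta)+O(\alpha),\qquad h_G''(\theta)=|G|b''(\theta)+O(\alpha). \tag{12}
$$

Let $\theta_1,\theta_2$ be the right endpoints of $I_R$ and $I$. Since $d\theta=s\,dr$ and $db'=dr/s$,

$$
\int_{\theta_1}^{\theta_2}\{b'(\theta)-b'(\theta_1)\}d\theta\ge\iint_{0<r'<r<3R+1}e^{-(r-r')}dr'dr\ge3R.
$$

Thus $h_G(\theta_2)\ge h_G(\theta_1)+3-O(\alpha)$. Every $\eta\in I_R$ has $r$-distance more than $\log2$ from $\theta_2$, so $\theta_2-\eta\ge s(\eta)/2$. For $\theta\ge\theta_2$, Lemma C.1 and $A\ge0$ now give

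$$
h_G(\theta)\ge h_G(\theta_2)-A(\theta_2)\ge h_G(\theta_1)+2-O(\alpha).
$$

The left side is treated in the same way, which proves (i). Part (ii) follows from (12) and the estimates of $A$ and $k$. For (iii), use $qk_\eta=O(1)$ for the depth, and differentiate the equation $h'=0$ implicitly for the minimizer. ∎

**Lemma C.3.** *Fix $R$ and $\alpha\le\alpha(R)$. In a sequence of standardized families, let $G_n$ be $R$-clusters and let $F_n$ be measures with $|G_n|+|F_n|\le1$. Assume one of the following.*

* *(N1) The supremum of $s$ on the support of $F_n$ tends to zero.*
* *(N2) This supremum is bounded, the distance $L_n$ from zero to the support of $F_n$ tends to infinity, and $\liminf\{d(G_n)-d(F_n)\}>0$.*

*Then, for large $n$, the minimizer $T(G_n+F_n)$ exists and is interior to $I$, and $h_{G_n+F_n}''>0$ on $I$. Moreover, $T(G_n+F_n)-T(G_n)\to0$.*

*Proof.* The fraction in (10) is bounded and tends to zero as $z\to\infty$. Hence $\int k\,dF_n\to0$ uniformly on $\Theta$ under (N1), and uniformly on $\{|\theta|\le L_n/2\}$ under (N2).

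For $\theta\in I$, the exponential bound on $f$ gives $|\partial_\theta^if^\alpha|\le C_{R,\alpha}f^{\alpha/2}$ for $i=1,2$. By the Cauchy–Schwarz inequality, $|\partial_\theta^ik|\le C_{R,\alpha}k^{1/2}$. Thus $h_{G_n+F_n}-h_{G_n}\to0$ in $C^2(I)$.

Lemma C.2(i) now gives the result under (N1). Under (N2), it remains to exclude $|\theta|>L_n/2$. There $\int k\,dG_n\to0$ uniformly, by (10), and so

$$
h_{G_n+F_n}\ge-d(F_n)-o(1)>-d(G_n)\ge\min_Ih_{G_n+F_n}.\qquad∎
$$

The lemma applies to arbitrary sequences. Its conclusion is therefore uniform over any auxiliary parameter for which its hypotheses hold uniformly. The minimizer is continuous in the atoms and weights, being the unique non-degenerate critical point in $I$.

### C.3 The three cases

In each case we find a continuous family of designs along which the slope (3) is well defined and takes both signs, while $t$ keeps one sign. This gives reversal, and the intermediate value theorem gives masking. Here $n$ indexes the constructions, and $\alpha$ is fixed before $n\to\infty$.

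**Case 1: $\Theta\ne\mathbb R$, or $\limsup_{|u|\to\infty}s(u)/|u|>0$.**

There are $u_n,v_n\in\Theta$ such that $|v_n-u_n|/s(u_n)$ is bounded and $s(v_n)/s(u_n)\to0$. If $\Theta$ has a finite endpoint, keep $u_n$ fixed and let $v_n$ tend to that endpoint. Otherwise take $v_n=0$ and let $u_n$ realize the limit superior.

Standardize at $u_n$, obtaining functions $s_n$ and $b_n$. Along a subsequence, $s_n$ converges locally uniformly to a 1-Lipschitz function $s_\infty$, which equals one at the origin and has a zero. After reflection, a zero nearest to the origin is $z_0\le-1$. On $(z_0,1)$,

$$
b_n'(z)\to m(z)=\int_0^zs_\infty(x)^{-2}dx
$$

locally uniformly. Choose admissible parameters $z_n\to z_0$, so that $s_n(z_n)\to0$. Since $m(z_0+1/2)<0<m(1/2)$, there is $\bar w\in(0,1)$ with

$$
\bar w\,m(z_0+1/2)+(1-\bar w)m(1/2)<0.
$$

Take $t=1/2$ and $G=w\delta_{z_n}+(1-w)\delta_0$, for $0\le w\le\bar w$. For some $R$ not depending on $\alpha$, both $(1-w)\delta_0$ and $G^t$ are $R$-clusters for all large $n$. Lemma C.2(ii) and Lemma C.3 under (N1) give

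$$
b_n'(T(G^t))-b_n'(T(G))=w\,m(z_0+1/2)+(1-w)m(1/2)+O(\alpha)+o(1).
$$

For all small $\alpha$, and then large $n$, this is positive at $w=0$ and negative at $w=\bar w$.

**Case 2: $\Theta=\mathbb R$, $s(u)=o(|u|)$ and $s$ is unbounded.**

There are $u_n$ with $s(u_n)\to\infty$ and $s(2u_n)\le2s(u_n)$. Indeed, start from $u\ne0$ with $s(u)\ge n$, and double $u$ as long as $s(2u)>2s(u)$. This process stops because $s(u)=o(|u|)$.

Standardize at $u_n$ so that the old origin becomes $-L_n$, where $L_n=|u_n|/s(u_n)\to\infty$. Then $s_n(-L_n)\to0$ and $s_n(L_n)\le2$. For $|z|\le1/2$, take $t=L_n+z$ and

$$
G=\tfrac34\delta_{-L_n}+\tfrac14\delta_0,\qquad G^t=\tfrac34\delta_z+\tfrac14\delta_{L_n+z}.
$$

Use $R=4$. Lemma C.3 applies to $G$ under (N1). It applies to $G^t$ under (N2), since

$$
\alpha\,d(\tfrac34\delta_z)=\tfrac34+O(\alpha),\qquad \alpha\,d(\tfrac14\delta_{L_n+z})\le3^\alpha/4.
$$

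Hence $b_n'(T(G^t))-b_n'(T(G))=b_n'(z)+O(\alpha)+o(1)$. As $\pm b_n'(\pm1/2)\ge1/3$, the slope takes both signs for small $\alpha$ and large $n$.

**Case 3: $\Theta=\mathbb R$ and $s$ is bounded.**

Rescale so that $\sup s=1$; then $k\le1$ by (8). Use $R=4$, fix a small $\alpha$, and choose $\zeta\in(0,1/8]$ with $(5\zeta)^\alpha<\alpha$.

Let $Q$ be any measure of mass $1/2$ carried by at most two points of $[-\zeta,\zeta]$. Put

$$
D(u)=d(Q^u),\qquad \bar D=\sup_uD(u).
$$

By (11), $\bar D<\infty$, and $D(u)<1/2$ whenever $s(u)\le4\zeta$. If $s(u)>4\zeta$, the measures $(1\pm\epsilon)Q^{u+z}$, with $|z|\le\zeta$ and $0\le\epsilon\le1/2$, become 4-clusters on standardizing at $u$. This standardization changes lengths and objectives by factors bounded above and below independently of $u$. Taking $s(u)>1/2$ in Lemma C.2(ii) shows that $\bar D\ge1$ for small $\alpha$.

*Step 1: if $D$ is non-constant for some $Q$, then masking and reversal occur.*

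There are $\delta>0$ and sequences $u_n,v_n$ with

$$
D(u_n)\to\bar D,\qquad D(v_n)\le\bar D-\delta,\qquad |v_n-u_n|\to\infty.
$$

If $\limsup_{|u|\to\infty}D(u)=\bar D$, keep $v_n$ fixed. Otherwise take a bounded maximizing sequence $u_n$ and let $v_n\to\infty$. In either case, $s(u_n)>4\zeta$ eventually.

Drop the index $n$, put $t=v-u$, and define

$$
G=(1+\epsilon)Q^u+(1-\epsilon)Q^{u-t+z},\qquad G^t=(1+\epsilon)Q^v+(1-\epsilon)Q^{u+z}.
$$

For $G$, the inequalities $h_{(1+\epsilon)F}\le(1+\epsilon)h_F$ and $h_{(1-\epsilon)F}\ge h_F$ give

$$
d((1+\epsilon)Q^u)\ge(1+\epsilon)D(u),\qquad d((1-\epsilon)Q^{u-t+z})\le\bar D.
$$

For $G^t$, the bound $k\le1$ and Lemma C.2(iii) give

$$
d((1-\epsilon)Q^{u+z})\ge D(u)-q\epsilon-C|z|,\qquad d((1+\epsilon)Q^v)\le\bar D-\delta+q\epsilon.
$$

Choose $\zeta'\in(0,\zeta]$ with $C\zeta'<\delta/2$, and restrict to $|z|\le\zeta'$. For every small fixed $\epsilon>0$, condition (N2) holds for both $G$ and $G^t$, with the component near $u$ as the cluster. Lemmas C.3 and C.2(iii) yield

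$$
T(G^t)-T(G)=T(Q^{u+z})-T(Q^u)+O(\epsilon)+o(1).
$$

The leading difference has the sign of $z$ and absolute value at least $c|z|$. For $\epsilon$ small relative to $\zeta'$, and then large $n$, the slope has opposite signs at $z=\pm\zeta'$. The probability measure $G$ has at most four atoms.

*Step 2: if $D$ is constant for every $Q$, then the family is normal.*

Now $D\equiv\bar D\ge1$, so $s>4\zeta$ everywhere. Put $\theta_u=T(\tfrac12\delta_u)$, which is continuous and strictly increasing in $u$ by Lemma C.2(iii).

For $|z|\le\zeta$, take $Q=(\tfrac12-\epsilon)\delta_0+\epsilon\delta_z$. The minimizer at $\epsilon=0$ is unique and well separated, and $k$ is bounded and continuous. The right derivative of $d(Q^u)$ at $\epsilon=0$ is therefore

$$
q\{k(u+z,\theta_u)-k(u,\theta_u)\}. \tag{13}
$$

Thus (13) does not depend on $u$ when $|z|\le\zeta$. It is real-analytic in $z$, so it does not depend on $u$ for any real $z$. Let $z\to\infty$ and use (10). It follows that $k(u,\theta_u)$ is independent of $u$, and hence so is $k(u+z,\theta_u)$ for each $z$.

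The depth $d(\tfrac12\delta_u)=\tfrac q2k(u,\theta_u)-A(\theta_u)$ is constant too, so $A(\theta_u)$ is constant. The values $\theta_u$ fill an interval and $A$ is analytic. Hence $A$ is constant on $\mathbb R$.

Since $J(u,\theta)\ge0$, with equality only at $\theta=u$, formula (8) now gives $\theta_u=u$. Consequently $J(u+z,u)$ does not depend on $u$. Its second $z$-derivative at zero is $b''(u)/q$. Thus $b$ is quadratic and the family is normal.

Every non-normal log-concave family is therefore covered by Case 1, Case 2, or Step 1 of Case 3. ∎
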